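\documentclass[a4paper,11pt]{article}
\usepackage[top=2cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
{\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}

\title{Estimation of the multifractional function and the stability index of linear multifractional stable motion at the optimal parametric rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We observe a linear multifractional stable motion on a grid of mesh $1/n$. The stability index $\alpha\in(0,2)$ and the smooth multifractional function $H$, with values in $(0,1)$, are both unknown. We construct an estimator of the whole function $H$ whose uniform error is of order $1/(\sqrt n\ln n)$, and an estimator of $\alpha$ with the same rate. Both are asymptotically normal, which yields a simultaneous confidence band for $H$. We also prove that this rate cannot be improved near any value of the parameter. The previously known rates for $H$ were slower than $n^{-1/4}$.
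\end{abstract}

\tableofcontents

\section{Introduction}

A multifractional process is a model for a signal whose roughness changes along the path. The basic example is multifractional Brownian motion \cite{BJR,PLV}, in which a function $H(t)$ takes the place of the Hurst index. Its heavy-tailed counterpart is linear multifractional stable motion \cite{FLV,ST04}. This process has a second parameter, the stability index $\alpha$.

In the Gaussian case, the estimation of $H$ is well understood. Local estimators were studied in \cite{BS,BCI,Co}. Shen and Hsing \cite{SH} obtained the minimax rate $(n\ln^2n)^{-\rho/(2\rho+1)}$ for functions of smoothness $\rho$, which is slower than $n^{-1/2}$. For a related Gaussian model, Mies and Wilkens \cite{MW} reach the rate $n^{-1/2}$ for the integral of $H$.

In the stable case, central limit theorems are available when $H$ is constant, see \cite{MOP,PTA}. Much less is known when $H$ varies. Ayache and Hamonier \cite{AH15,AH17} treat the non-anticipative process with $\alpha>1$ and $H>1/\alpha$, and the uniform rates in \cite{AH17} are slower than $n^{-1/4}$. The work closest to ours is that of Dang \cite{Dang}, who uses the negative power variations of \cite{DI} and allows all $\alpha\in(0,2]$. For $\alpha<2$ and infinitely differentiable $H$, Theorems 2.2 and 2.3 there give estimators of $H(t_0)$ and $\alpha$ whose error bound, with the best tuning, is
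\begin{equation}\label{old}
O_\PP\Big(n^{-\frac{\alpha(1-H(t_0))}{2(2+\alpha)}}\Big).
\end{equation}
The exponent is less than $1/4$, and it vanishes as $\alpha\to0$ or $H(t_0)\to1$. A recent account of this literature is given in \cite[Section 3.3]{MS}.

Our purpose is to find the optimal rate in the setting of \cite{Dang} when $0<\alpha<2$. We replace (\ref{old}) by $O_\PP(1/(\sqrt n\ln n))$, uniformly in $t_0$. We also identify the limit law and prove a matching lower bound. Thus a function with no parametric form is estimated at a parametric rate. The results include the cases $\alpha\le1$ and $H<1/\alpha$, where the paths are unbounded. They also include points where $H(t_0)=1/\alpha$, at which the normalizing constant $M_{t_0}$ of \cite{Dang} is zero.

We write $H=d+1/\alpha$. Near a large jump of the driving noise, the observations display the kernel almost without noise. This allows us to estimate the function $d$ faster than $n^{-1/2}$. Only the number $1/\alpha$ then remains, and the whole sample can be used to estimate it.

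Several ingredients come from work on constant parameters. That the filter of a heavy-tailed moving average can be estimated faster than $n^{-1/2}$ is known from Davis and Resnick \cite{DR}. The shape of the increments near a jump underlies the limit theorems of \cite{BLP}. Logarithmic variations were used in \cite{SPT}, and our treatment of them, by a covariance bound and truncation, follows \cite{PTA}. The gain of a factor $\ln n$ when the scale is known appears in \cite{AJ,SH}.

Section \ref{S2} contains the construction of the estimators and the main results. The proofs are in Section \ref{S3}, which begins with the auxiliary lemmas.

\section{Settings and main results}\label{S2}

\begin{defn}\emph{Linear multifractional stable motion.}\\
Let $U$ be a compact interval of positive length, let $0<\alpha<2$, and let $H:U\to(0,1)$ be continuous. Let $M_\alpha$ be the symmetric $\alpha$-stable random measure on $\R$ such that $\E\exp(i\int f\,dM_\alpha)=\exp(-\|f\|_\alpha^\alpha)$, where $\|f\|_\alpha^\alpha=\int_\R|f|^\alpha$. The process is
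\begin{equation}\label{X}
X(t)=\int_\R\big(|t-s|^{H(t)-1/\alpha}-|s|^{H(t)-1/\alpha}\big)M_\alpha(ds),\qquad t\in U.
\end{equation}
\end{defn}

We observe $X(k/n)$ for all $k/n\in U$. Throughout the paper,
\[
b=1/\alpha,\qquad d(t)=H(t)-b,\qquad d_k=d(k/n).
\]
If $d\equiv0$ then $X\equiv0$, so this case has to be excluded. The estimators depend on a single integer $K$. We put $\gamma=1/K$ and
\[
\Theta_K=\Big\{(\alpha,H)\in(0,2)\times C^K(U):\ K>\frac{20}{\alpha\wedge(2-\alpha)},\ \ 0<H<1,\ \ H\not\equiv1/\alpha\Big\}.
\]
This is an open subset of $\R\times C^K(U)$. Every pair $(\alpha,H)$ with $H$ infinitely differentiable and $X\not\equiv0$ belongs to $\Theta_K$ for all large $K$. A data-driven choice of $K$ is given in Remark \ref{remK}.

With $a_p=(-1)^{p+1}\binom Kp$, we use the discrete variations
\[
\Delta_k^{(j)}=\sum_{p=0}^Ka_pX\Big(\frac{k+jp}n\Big),\quad j=1,2,\qquad\qquad \Delta_k=\Delta_k^{(1)}.
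\]
For $\delta<1$, let $\ell_\delta(y)=(|y|^\delta-1)/\delta$, with $\ell_0(y)=\ln|y|$, and let
\[
g_\delta(y)=\sum_{p=0}^Ka_p\ell_\delta(y+p),\qquad
\Phi(y,\delta)=\Big(\frac{g_\delta(y+1)}{g_\delta(y)},\frac{g_\delta(y+2)}{g_\delta(y)}\Big).
\]
By Lemma \ref{Lg} below, $\Phi$ is a diffeomorphism from $(0,\infty)\times(-\infty,1)$ onto an open set $\mathcal O\subset\R^2$.

\medskip\noindent\emph{First step: the function $d$.}
Split $U$ into $\lceil n^\gamma\rceil$ consecutive intervals $J_1,J_2,\dots$ of equal length. Let
\[
\nu_{i,n}=\{k\in\mathbb Z:[k-K-1,k+K+3]\subset nJ_i\},\qquad S_k=|\Delta_{k-K-1}|\wedge|\Delta_{k+1}|,
\]
and let $k_i$ be the smallest maximizer of $S_k$ over $\nu_{i,n}$. We take the minimum of two variations because, when $d<0$, a small jump very close to a grid point makes one observation huge. If $S_{k_i}>n^{-3/4}$ and
\begin{equation}\label{ratio}
R_i=\Big(\frac{\Delta_{k_i+2}}{\Delta_{k_i+1}},\frac{\Delta_{k_i+3}}{\Delta_{k_i+1}}\Big)
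\end{equation}
belongs to $\mathcal O$, let $\widehat\delta_i$ be the second coordinate of $\Phi^{-1}(R_i)$. Otherwise let $\widehat\delta_i=0$. On $J_i$, define $\widehat d$ as the polynomial of degree less than $K$ which equals $\widehat\delta_{i'}$ at $k_{i'}/n$ for the $K$ odd indices $i'$ nearest to $i$, ties being broken to the left. We write $\widehat d_k=\widehat d(k/n)$.

\medskip\noindent\emph{Second step: the number $b$.}
Let $\nu_n=\{k\in\mathbb Z:[k,k+2K]\subset nU\}$. Define
\[
\widehat w_k=\Big(|\widehat d_k|-\frac1{\ln n}\Big)_+,\qquad
\langle z_k\rangle=\frac{\sum_{k\in\nu_n}\widehat w_kz_k}{\sum_{k\in\nu_n}\widehat w_k},\qquad
L_j=\big\langle\ln|\Delta_k^{(j)}|\big\rangle,
\]
where terms of weight zero are omitted. For $v>1/2$, $0<v+\delta<1$ and $\delta\neq0$, let
\[
\mu(v,\delta)=\E\ln\Big|\delta\int g_\delta\,dM_{1/v}\Big|=\gamma_E(v-1)+\ln|\delta|+\ln\|g_\delta\|_{1/v},
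\]
where $\gamma_E$ is Euler's constant. Set
\begin{equation}\label{bhat}
\widetilde b_n=\frac{L_2-L_1}{\ln2}-\langle\widehat d_k\rangle,\qquad
\Psi(v)=\frac{\langle\mu(v,\widehat d_k)\rangle-L_1}{\ln n}-\langle\widehat d_k\rangle,\qquad
\widehat b_n=\Psi(\Psi(\widetilde b_n)).
\end{equation}
Our estimators are
\begin{equation}\label{est}
\widehat H_n(t)=\widehat d(t)+\widehat b_n,\qquad \widehat\alpha_n=1/\widehat b_n.
\end{equation}
A statistic whose formula makes no sense is given the value $1$. The proofs show that this happens with probability tending to zero.

To describe the limits, let $Z_l^{(j)}=\int g_\delta((l-z)/j)M_\alpha(dz)$. For $\mathbf c=(c_1,c_2)\in\R^2$, put $Y_l=c_1\ln|Z_l^{(1)}|+c_2\ln|Z_l^{(2)}|$ and
\begin{equation}\label{sigma}
\tau_{\mathbf c}^2(b,\delta)=\sum_{l\in\mathbb Z}\cov(Y_0,Y_l),\qquad
\sigma_{\mathbf c}^2=\frac{\int_Ud(t)^2\,\tau_{\mathbf c}^2(b,d(t))\,dt}{\big(\int_U|d(t)|\,dt\big)^2}.
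\end{equation}
Let $\sigma=\sigma_{(1,0)}$, and let $\widehat\sigma_n$ be obtained from $\sigma$ by replacing $(b,d)$ with $(\widehat b_n,\widehat d)$. The symbol $\Rightarrow$ denotes convergence in law, and $\mathcal N$ is a standard normal variable.

\subsection{Estimation of the multifractional function \texorpdfstring{$H$}{H}}

\begin{thm}\label{T1}
Let $X$ be defined by (\ref{X}) with $(\alpha,H)\in\Theta_K$. Then $0<\sigma<\infty$, and the following statements hold.
\begin{enumerate}
\item For every $t_0\in U$,
\[
\sqrt n\,\ln n\,\big(\widehat H_n(t_0)-H(t_0)\big)\Rightarrow\sigma\mathcal N.
\]
\item The error is asymptotically constant in time:
\[
\sup_{t,t'\in U}\big|(\widehat H_n-H)(t)-(\widehat H_n-H)(t')\big|=O_\PP(n^{-1/2-\gamma}).
\]
\item For every $z>0$,
\[
\PP\Big(\sup_{t\in U}|\widehat H_n(t)-H(t)|\le\frac{z\,\widehat\sigma_n}{\sqrt n\,\ln n}\Big)\longrightarrow\PP(|\mathcal N|\le z).
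\]
\end{enumerate}
These statements are locally uniform: they remain true, with the same limits, if the true parameter depends on $n$ and converges to $(\alpha,H)$ in $\Theta_K$.
\end{thm}
\begin{proof}
The proof is in Subsection \ref{P1}.
\end{proof}

\subsection{Estimation of the stability index \texorpdfstring{$\alpha$}{alpha}}

The factor $\ln n$ relies on the normalization in (\ref{X}). The second part of the next theorem shows that the rate $n^{-1/2}$ can be reached without it.

\begin{thm}\label{T2}
Let $(\alpha,H)\in\Theta_K$. The following statements hold, locally uniformly as in Theorem \ref{T1}.
\begin{enumerate}
\item For every $t_0\in U$,
\[
\sqrt n\,\ln n\,\big(\widehat H_n(t_0)-H(t_0),\ \widehat\alpha_n-\alpha\big)\Rightarrow(1,-\alpha^2)\,\sigma\mathcal N.
\]
\item Suppose that the observations are multiplied by an unknown positive constant. Then $\widetilde H_n=\widehat d+\widetilde b_n$ and $\widetilde\alpha_n=1/\widetilde b_n$ satisfy
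\[
\sqrt n\,\big(\widetilde H_n(t_0)-H(t_0),\ \widetilde\alpha_n-\alpha\big)\Rightarrow(1,-\alpha^2)\,\frac{\sigma_{(-1,1)}}{\ln2}\,\mathcal N,
\]
and part 2 of Theorem \ref{T1} holds for $\widetilde H_n$.
\end{enumerate}
\end{thm}
\begin{proof}
The proof is in Subsection \ref{P2}.
\end{proof}

\begin{remark}\label{remK}
Let $H$ be infinitely differentiable. Let $\check\alpha_n$ be any consistent estimator of $\alpha$, for instance that of \cite{Dang} under the assumptions made there. Put $\widehat K=\lceil20/(\check\alpha_n\wedge(2-\check\alpha_n))\rceil+1$. With probability tending to one, $\widehat K$ takes one of at most two values $K$, and $(\alpha,H)\in\Theta_K$ for both. Hence the estimators built with $\widehat K$ have the rate $1/(\sqrt n\ln n)$ without prior knowledge of $\alpha$. If $20/(\alpha\wedge(2-\alpha))$ is not an integer, there is only one such value, and the limit laws hold as well.
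\end{remark}

\subsection{Optimality of the rate}

Let $\PP^n_\theta$ be the law of the observations when the parameter is $\theta=(\alpha,H)$.

\begin{thm}\label{T3}
Let $\theta=(\alpha,H)\in\Theta_K$. There is a constant $C$ with the following property. For $u>0$, put $h_n=u/(\sqrt n\ln n)$ and $\theta_n=(1/(b+h_n),H+h_n)$. Then the total variation distance satisfies
\[
\limsup_{n\to\infty}d_{TV}(\PP^n_\theta,\PP^n_{\theta_n})\le Cu.
\]
Consequently, for every $t_0\in U$ and every sequence of estimators $T_n$,
\[
\liminf_{n\to\infty}\ \max_{(\alpha',H')\in\{\theta,\theta_n\}}\PP^n_{(\alpha',H')}\Big(\sqrt n\,\ln n\,|T_n-H'(t_0)|\ge\frac u2\Big)\ge\frac{1-Cu}2.
\]
The same bound holds with $\alpha'$ in place of $H'(t_0)$ and $\alpha^2u/3$ in place of $u/2$.
\end{thm}
\begin{proof}
The proof is in Subsection \ref{P3}.
\end{proof}

\begin{remark}
Since $\theta_n\to\theta$ in $\Theta_K$, the three theorems show that $1/(\sqrt n\ln n)$ is the exact local minimax rate for $H(t_0)$, for $H$ in the uniform norm, and for $\alpha$. We do not claim that the variance $\sigma^2$ is the smallest possible. The tuning was chosen to keep the proofs short and is not meant for moderate sample sizes. The method uses jumps, so it does not apply when $\alpha=2$.
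\end{remark}

\section{Proofs}\label{S3}

The letters $c$ and $C$ denote positive constants, and all estimates are meant for $n$ large. In Subsections \ref{Aux} to \ref{P2}, the constants can be taken the same for all parameters near a given point of $\Theta_K$. The parameter may therefore depend on $n$ and converge, and we do not show this in the notation. We shall often use
\begin{equation}\label{gam}
\alpha K>20,\qquad \gamma<\frac1{20},\qquad \gamma b<\frac1{20},\qquad 10\gamma<1-\frac\alpha2,
\end{equation}
and the tail bound (see \cite[Property 1.2.15]{SaT})
\begin{equation}\label{tail}
\PP\Big(\Big|\int f\,dM_\alpha\Big|>v\Big)\le Cv^{-\alpha}\|f\|_\alpha^\alpha,\qquad v>0.
\end{equation}

\subsection{Auxiliary results}\label{Aux}

\begin{lem}\label{Lg}
Let $\delta<1$.
\begin{enumerate}
\item On $(0,\infty)$, the function $g_\delta$ is positive and strictly decreasing, and $|g_\delta(-K-y)|=g_\delta(y)$.
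\item $\Phi$ is a diffeomorphism from $(0,\infty)\times(-\infty,1)$ onto an open set.
\item $g_\delta'$ does not vanish on $(-j-1,-j)$ for $j=0,\dots,K-1$.
\end{enumerate}
\end{lem}
\begin{proof}
1. For $y>0$ we have
\begin{equation}\label{lap}
\ell'_\delta(y)=y^{\delta-1}=\frac1{\Gamma(1-\delta)}\int_0^\infty e^{-yx}x^{-\delta}dx.
\end{equation}
Integrating over $[y,y+p]$ and summing against $a_p$ gives
\begin{equation}\label{glap}
g_\delta(y)=\frac1{\Gamma(1-\delta)}\int_0^\infty e^{-yx}(1-e^{-x})^Kx^{-\delta-1}dx.
\end{equation}
This proves positivity and monotonicity. The symmetry follows from $a_{K-p}=(-1)^Ka_p$.

2. Let $\pi_{y,\delta}$ be the probability density proportional to the integrand in (\ref{glap}). The coordinates of $\Phi(y,\delta)$ are the integrals of $e^{-x}$ and $e^{-2x}$ against $\pi_{y,\delta}$.

Suppose that an integrable function $\chi$ has everywhere the sign of $c_0+c_1x+c_2\ln x$, where $(c_1,c_2)\ne0$. By Rolle's theorem $\chi$ has at most two zeros. So there is a polynomial $P$ of degree at most two such that $P(e^{-x})\chi(x)>0$ outside a finite set. Hence $\chi$ is not orthogonal to all three of $1,e^{-x},e^{-2x}$.

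This applies to $\chi=\pi_{y,\delta}-\pi_{y',\delta'}$ when $(y,\delta)\ne(y',\delta')$. It also applies to the derivative of $\pi_{y,\delta}$ in any nonzero direction of the $(y,\delta)$-plane. Both functions are orthogonal to $1$. Thus $\Phi$ is injective and its differential is invertible.

3. Let $Q_j(z)=\sum_{p\le j}\binom Kpz^p$. Comparing coefficients, we find
\[
Q_j(z)=(K-j)\binom Kj\int_0^1(z+v)^j(1-v)^{K-j-1}dv,
\]
so $Q_j(z)$ has the sign $(-1)^j$ for $z<-1$. For $-j-1<y<-j$, formula (\ref{lap}) gives
\[
g'_\delta(y)=\frac1{\Gamma(1-\delta)}\int_0^\infty\Big(e^{yx}Q_j(-e^x)+(-1)^{K+1}e^{-(y+K)x}Q_{K-j-1}(-e^x)\Big)x^{-\delta}dx.
\]
Both terms in the bracket have the sign $(-1)^j$.
\end{proof}

From now on, $\delta$ ranges over a small compact neighbourhood of $d(U)$, on which $\frac12\min H\le b+\delta<1$. Let $\kappa=\frac14(\alpha\wedge1)\min H$ and
\[
G_\delta(y)=\begin{cases}\sum_{p=0}^K|y+p|^{(\delta\wedge0)-\kappa}&\text{if }|y|\le2K,\\ |y|^{\delta+2-K}&\text{if }|y|>2K.\end{cases}
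\]
By the choice of $\kappa$ and by (\ref{gam}),
\begin{equation}\label{Gint}
\|G_\delta\|_\alpha\le C,\qquad\int_{|y|>R}G_\delta^\alpha\le CR^{-14}\quad(R\ge1).
\end{equation}
A $K$-th difference of a smooth function is a value of its $K$-th derivative. Therefore
\begin{equation}\label{gfar}
cy^{\delta-K}\le g_\delta(y)\le Cy^{\delta-K},\qquad|\partial_\delta g_\delta(y)|\le Cy^{\delta+1-K}\qquad(y\ge1/4).
\end{equation}
Moreover $|\partial_\delta^i\ell_\delta(y)|\le|\ln|y||^{i+1}(1\vee|y|^\delta)$ for $i=0,1$. It follows that
\begin{equation}\label{gG}
|g_\delta|\le CG_\delta,\qquad|g_{\delta'}-g_\delta|\le C|\delta'-\delta|G_\delta\quad\text{if }|\delta'-\delta|\le\kappa/2.
\end{equation}

The next lemma compares the kernel of a discrete variation with $g_\delta$.

\begin{lem}\label{Lker}
Let $n$ be a large real number and let $[t,t+K/n]\subset U$. Put $\delta=d(t)$, $\omega=|d'(t)|/n+n^{-2}$ and $y=n(t-s)$. Then $\sum_pa_pX(t+p/n)=\int(\varphi+r)\,dM_\alpha$, where
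\[
\varphi(s)=n^{-\delta}\big(\delta g_\delta(y)+e(y)\big)\one_{|y|\le\sqrt n},\qquad|e|\le C\omega(\ln n)G_\delta,\qquad\|r\|_\alpha^\alpha\le Cn^{-9}.
\]
\end{lem}
\begin{proof}
Let $\varphi(s)=\one_{|y|\le\sqrt n}\sum_pa_p|t+p/n-s|^{d(t+p/n)}$. It has the stated form with $e(y)=\sum_pa_pE(p)$, where for $0\le v\le K$
\[
E(v)=|y+v|^\delta\big(\exp\psi(v)-1\big),\qquad\psi(v)=D(v)\ln\frac{|y+v|}n,\qquad D(v)=d(t+v/n)-\delta.
\]
We have $|D|+|D'|\le C\omega$, and $|D^{(i)}|\le Cn^{-i}$ for $2\le i\le K$.

If $|y|\le2K$, then $|\exp\psi-1|\le|\psi|\exp|\psi|\le C\omega(\ln n)|y+v|^{-\kappa}$. This gives the bound on $e$.

If $2K<|y|\le\sqrt n$, put $\vartheta=\min(\omega y^2,n^{-1/2})$. Then $|D^{(i)}|\le C\vartheta|y|^{-i}$ for $0\le i\le K$, and so $|\psi^{(i)}|\le C\vartheta(\ln n)|y|^{-i}$. Since $\vartheta\ln n\le1$, the function $\exp\psi-1$ satisfies the same bounds. Hence
\[
|e(y)|\le\sup_v|E^{(K)}(v)|\le C\vartheta(\ln n)|y|^{\delta-K}\le C\omega(\ln n)G_\delta(y).
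\]

It remains to bound $r$. Let $R_0=2+2\max_U|t|$. For $|s|\le R_0$, the $K$-th derivative of $t\mapsto|t-s|^{d(t)}$ is at most $C|t-s|^{-b-K}$ in absolute value. Its $K$-th difference is thus $O(n^{(b-K)/2})$ when $|y|>\sqrt n$. The $K$-th difference of $t\mapsto|s|^{d(t)}$ is at most
\[
Cn^{-K}(1+|\ln|s||)^K\big(1+|s|^{\min d}\big).
\]
For $|s|>R_0$, the kernel in (\ref{X}) equals $|s|^{d(t)}(|1-t/s|^{d(t)}-1)$, and its $K$-th difference is at most $Cn^{-K}|s|^{\max d-1}\ln^K|s|$. Since $-b<d<1-b$, these bounds have integrable $\alpha$-th powers on their domains. We obtain $\|r\|_\alpha^\alpha\le Cn^{(1-\alpha K)/2}\le Cn^{-9}$.
\end{proof}

For $\alpha<1$, a perturbation of size $\epsilon$ can in general change $\|\cdot\|_\alpha^\alpha$ by $\epsilon^\alpha$. This would give too large a bias when $\alpha$ is small. It does not happen here, because the zeros of $g_\delta$ are simple.

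\begin{lem}\label{Llip}
If $|e|\le\epsilon G_\delta$ with $\epsilon\le1$, then $\big|\|g_\delta+e\|_\alpha^\alpha-\|g_\delta\|_\alpha^\alpha\big|\le C\epsilon$. Moreover, if $\delta\in d(U)$ and $|v-b|+|\delta'-\delta|\le c$, then
\[
\big|\ln\|g_{\delta'}\|_{1/v}-\ln\|g_\delta\|_\alpha\big|\le C(|v-b|+|\delta'-\delta|).
\]
\end{lem}
\begin{proof}
For $\alpha>1$ the first claim follows from the triangle inequality. Let $\alpha\le1$, so that $\delta\le-c$. Since $||1+x|^\alpha-1|\le|x|$, it is enough to bound $\int|g_\delta|^{\alpha-1}G_\delta$. We consider three regions.

Near a pole $-p$, the function $|g_\delta|$ is of exact order $|y+p|^\delta$. The integrand is then $O(|y+p|^{\alpha\delta-\kappa})$, and $\alpha\delta-\kappa>-1$.

On the rest of $[-K,0]$, the function $G_\delta$ is bounded, and $|g_\delta'|\ge c$ by Lemma \ref{Lg} and compactness. So $|g_\delta|^{\alpha-1}$ has a bounded integral there.

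On the rest of $\R$, the integrand is $O((1+|y|)^{\alpha(\delta-K)+2})$ by (\ref{gfar}) and symmetry. This is integrable, and the first claim is proved.

Together with (\ref{gG}), it gives the second claim for $v=b$. Finally, $\int|g_{\delta'}|^a$ is bounded above and below for $a$ near $\alpha$, and its derivative $\int|g_{\delta'}|^a\ln|g_{\delta'}|$ is bounded. This handles the dependence on $v$.
\end{proof}

Covariance bounds of the following type are due to \cite{PTA}, see also \cite[Theorem 4.2]{DI}. We include a proof of the version we need.

\begin{lem}\label{Lcov}
Let $Z=\int f\,dM_\alpha$ and $Z'=\int f'\,dM_\alpha$, where the norms of the two kernels $f,f'$ lie in a fixed compact subset of $(0,\infty)$. Then
\[
0\le\cov(\ln|Z|,\ln|Z'|)\le C\int|ff'|^{\alpha/2}.
\]
Moreover $\E(\ln|Z|-\ln|Z'|)^2\to0$ uniformly as $\|f-f'\|_\alpha\to0$.
\end{lem}
\begin{proof}
The variables $Z,Z'$ have bounded densities and satisfy (\ref{tail}), so $\ln|Z|$ and $\ln|Z'|$ have bounded fourth moments. As $\|f-f'\|_\alpha\to0$, we have $Z'/Z\to1$ in probability. This proves the last claim.

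For the first claim we may assume that both norms equal $1$. Let $\eta=\int|ff'|^{\alpha/2}$. For $u,v>0$,
\[
\Lambda(u,v):=\cov(\cos uZ,\cos vZ')=\tfrac12e^{-\|uf+vf'\|_\alpha^\alpha}+\tfrac12e^{-\|uf-vf'\|_\alpha^\alpha}-e^{-u^\alpha-v^\alpha}.
\]
The inequality $|x+y|^\alpha+|x-y|^\alpha\le2|x|^\alpha+2|y|^\alpha$ and the convexity of the exponential give $\Lambda\ge0$. The inequality $|x\pm y|^\alpha\ge(|x|^{\alpha/2}-|y|^{\alpha/2})^2$ gives
\[
\Lambda(u,v)\le2\eta(uv)^{\alpha/2}e^{-(1-\eta)(u^\alpha+v^\alpha)}.
\]
As $R\to\infty$, the integral $\int_{1/R}^R(\cos u-\cos ux)\,du/u$ tends to $\ln|x|$ and is bounded by $2|\ln|x||$. Hence the covariance of the logarithms equals $\iint\Lambda(u,v)\,du\,dv/(uv)$. This is nonnegative, and it is at most $C\eta$ if $\eta\le1/2$. If $\eta>1/2$, the upper bound follows from the Cauchy--Schwarz inequality.
\end{proof}

Let $\nu_n'=\{k\in\nu_n:|d_k|\ge1/(2\ln n)\}$ and $w_k=(|d_k|-1/\ln n)_+$. For $k\in\nu_n'$, put
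\begin{equation}\label{xi}
\xi_k^{(j)}=\ln|\Delta_k^{(j)}|-(b+d_k)\ln(j/n)-\mu(b,d_k).
\end{equation}

\begin{lem}\label{Lclt}
The function $\tau_{\mathbf c}^2$ is finite and continuous near $\{b\}\times d(U)$, and $\tau^2_{(1,0)}>0$. We have $\E|\xi_k^{(j)}|\le C$ and
\[
n^{-1/2}\sum_{k\in\nu_n'}w_k\big(c_1\xi_k^{(1)}+c_2\xi_k^{(2)}\big)\Rightarrow\Big(\int_Ud(t)^2\tau_{\mathbf c}^2(b,d(t))\,dt\Big)^{1/2}\mathcal N.
\]
\end{lem}
\begin{proof}
\emph{The mean.} The random measure $\widetilde M(A)=n^bM_\alpha(A/n)$ has the law of $M_\alpha$. Apply Lemma \ref{Lker} at $t=k/n$, with $n/j$ in place of $n$. This gives
\[
\Delta_k^{(j)}=n^{-b}(j/n)^{d_k}d_k\int f_k^{(j)}d\widetilde M,\qquad
f_k^{(j)}(z)=(g_{d_k}+\widetilde e)\Big(\frac{k-z}j\Big)+\widetilde r(z),
\]
where
\begin{equation}\label{er}
|\widetilde e|\le Cn^{-1}(\ln n)^2G_{d_k},\qquad\|\widetilde r\|_\alpha^\alpha\le C(\ln n)^\alpha n^{\alpha H(k/n)-9}\le Cn^{-7}.
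\end{equation}
Here the cut-off at $|y|=\sqrt{n/j}$ has been absorbed into $\widetilde e$, because $|g_\delta(y)|\le Cy^{-2}G_\delta(y)$ for $|y|>2K$. By Lemma \ref{Llip},
\[
\|f_k^{(j)}\|_\alpha=j^b\|g_{d_k}\|_\alpha+O(n^{-1}\ln^2n).
\]
Thus $\E\xi_k^{(j)}=O(n^{-1}\ln^2n)$, and the fourth moments of $\xi_k^{(j)}$ are bounded. In particular we may center the $\xi_k^{(j)}$.

\emph{Truncation.} For $m\ge4K$, let
\[
f_{k,m}^{(j)}(z)=g_{d_k}\Big(\frac{k-z}j\Big)\one_{|k-z|\le m},\qquad\xi_{k,m}^{(j)}=\ln\Big|\int f_{k,m}^{(j)}d\widetilde M\Big|.
\]
Let $f,f'$ be any of the kernels above, truncated or not, with indices $k,k'$. Split $\R$ at $(k+k')/2$ and apply the Cauchy--Schwarz inequality on each half-line. By (\ref{Gint}) and (\ref{er}),
\begin{equation}\label{overlap}
\int|ff'|^{\alpha/2}\le C(1+|k-k'|)^{-2}+Cn^{-3}\le C(1+|k-k'|)^{-2}.
\end{equation}
Also $\lim_m\limsup_n\max_k\|f_k^{(j)}-f_{k,m}^{(j)}\|_\alpha=0$. Lemma \ref{Lcov} therefore gives numbers $\epsilon_m\to0$ such that
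\begin{equation}\label{approx}
\limsup_n\frac1n\var\sum_kw_k\big(\xi_k^{(j)}-\xi_{k,m}^{(j)}\big)\le C\sum_{l\in\mathbb Z}\min\big(\epsilon_m,(1+|l|)^{-2}\big).
\end{equation}
The right-hand side tends to $0$ as $m\to\infty$.

Let $\tau^2_{\mathbf c,m}$ be defined as in (\ref{sigma}), but with truncated kernels. Each covariance in these series is continuous in the parameters, by continuity of the joint characteristic function and uniform integrability. The bound (\ref{overlap}) also holds for the kernels of the $Z_l^{(j)}$. Hence $\tau_{\mathbf c}^2$ is finite and continuous, and $\tau^2_{\mathbf c,m}\to\tau^2_{\mathbf c}$ uniformly. By Lemma \ref{Lcov}, $\tau^2_{(1,0)}\ge\var\ln|Z_0^{(1)}|>0$.

\emph{The limit for fixed $m$.} The variables $w_k(c_1\xi_{k,m}^{(1)}+c_2\xi_{k,m}^{(2)})$ are $2m$-dependent and have bounded fourth moments. Their covariance at lag $l$ is $w_kw_{k+l}$ times a continuous function of $(\alpha,d_k,d_{k+l})$. By Riemann approximation, the variance of their sum, divided by $n$, tends to $\int_Ud^2\tau^2_{\mathbf c,m}(b,d)$. Under these three conditions, the central limit theorem for arrays with a fixed range of dependence \cite{Berk} states that the centered sum, divided by $\sqrt n$, is asymptotically normal with that variance. (This is trivial if the variance is zero.) Letting $m\to\infty$ and using (\ref{approx}) completes the proof.
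\end{proof}

\subsection{Proof of Theorem \ref{T1}}\label{P1}

The main step is to show that the error of $\widehat d$ is negligible.

\begin{lem}\label{Ld}
With probability tending to one, $\sup_U|\widehat d-d|\le Cn^{-1/2-\gamma}$.
\end{lem}
\begin{proof}
\emph{Step 1: the kernels in one interval.} Let $t_i$ be the center of $J_i$, and put
\[
D_i=\sup_{J_i}|d|,\qquad A_i=(D_i+1/n)\,n^{-d(t_i)}.
\]
Note that $A_in^{-b}\ge n^{-2}$. Since $|J_i|\ln n\to0$, the ratio $n^{-d(t)}/n^{-d(t_i)}$ tends to $1$ uniformly for $t\in J_i$.

On $J_i$, the function $d$ differs from its Taylor polynomial of degree $K-1$ by $O(|J_i|^K)=O(1/n)$, and their derivatives differ by $O(n^{\gamma-1})$. Markov's inequality for polynomials then gives
\begin{equation}\label{markov}
\sup_{J_i}|d'|\le Cn^\gamma(D_i+1/n).
\end{equation}
For $[l,l+K]\subset nJ_i$, let $\varphi_l$ and $r_l$ be the functions of Lemma \ref{Lker} at $t=l/n$. That lemma and (\ref{markov}) give
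\begin{equation}\label{phiG}
|\varphi_l(s)|\le CA_iG_{d_l}(l-ns),\qquad\|\varphi_l\|_\alpha^\alpha\le CA_i^\alpha/n.
\end{equation}
If moreover $s\in J_i$ and $ns$ is at distance at least $1/4$ from $[l,l+K]$, then
\begin{equation}\label{freeze}
\big|\varphi_l(s)-n^{-d(s)}d(s)\,g_{d(s)}(l-ns)\one_{|l-ns|\le\sqrt n}\big|\le CA_in^{\gamma-1}\ln n.
\end{equation}
To see this, put $y=l-ns$. Then $G_{d_l}(y)\le C$, which controls the term $e$. Next, $|d(s)-d_l|\le Cn^{\gamma-1}(D_i+1/n)|y|$. By (\ref{gfar}), the derivative of $\delta\mapsto n^{-\delta}\delta g_\delta(y)$ is at most $Cn^{-\delta}(\ln n)/(1+|y|)$ in absolute value. This proves (\ref{freeze}).

\medskip\emph{Step 2: the large jumps.} Represent $M_\alpha$ by its jumps $(s,x)$. They form a Poisson process with intensity $c_\alpha|x|^{-1-\alpha}ds\,dx$, see \cite[Section 3.12]{SaT}. Put $\lambda=n^{-3\gamma b}$. Call a jump \emph{large} if $|x|>\lambda$ and $s$ is within distance $1$ of $U$. The expected number of large jumps is $O(n^{3\gamma})$. We have
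\[
\Delta_l=\sum_{(s,x)\text{ large}}x\varphi_l(s)+N_l,\qquad N_l=\eta_l+\int r_l\,dM_\alpha,
\]
where $\eta_l$ is the integral of $\varphi_l$ against the jumps with $|x|\le\lambda$. The $\eta_l$ are independent of the large jumps. We claim that, with probability tending to one, the following hold for all $i$.
\begin{enumerate}
\item[(a)] Every large jump has $|x|\le n^{\gamma b}$.
\item[(b)] The large jumps are at distance more than $3n^{-1/2}$ from each other and from the endpoints of $J_i$.
\item[(c)] If $D_i>1/n$, then $J_i$ contains a jump with $|x|\ge n^{-2\gamma b}$ and $|d(s)|\ge D_i/2$.
\item[(d)] If $[l,l+K]\subset nJ_i$ and $|l-ns|\le2K+4$ for some large jump, then $|N_l|\le2A_in^{(4\gamma-1)b}$.
\item[(e)] For all $k\in\nu_{i,n}$, $\ |N_{k-K-1}|\wedge|N_{k+1}|\le4A_i\lambda\ln n$.
\end{enumerate}
Properties (a) and (b) fail with probabilities $O(n^{-\gamma})$ and $O(n^{6\gamma-1/2})$. If $D_i>1/n$, then by (\ref{markov}) we have $|d|\ge D_i/2$ on a subinterval of $J_i$ of length $cn^{-\gamma}$. So (c) fails with probability $O(n^\gamma\exp(-cn^\gamma))$.

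By (\ref{tail}), $\max_l|\int r_l\,dM_\alpha|\le n^{-2}$ except with probability $O(n^{-4})$. Since $n^{-2}\le A_in^{-b}$, only the $\eta_l$ matter in (d) and (e). By symmetry, the bound (\ref{tail}) remains true, with twice the constant, when the large jumps are removed. Thus (\ref{phiG}) gives
\[
\PP\big(|\eta_l|>A_in^{(4\gamma-1)b}\big)\le Cn^{-4\gamma}.
\]
The indices $l$ concerned in (d) are independent of the $\eta_l$, and their expected number is $O(n^{3\gamma})$. This proves (d).

For (e), write $\eta_l=\eta_l'+\eta_l''$, where $\eta_l'$ is the integral over $ns\in(l-1,l+K+1)$. The variables $\eta'_{k-K-1}$ and $\eta'_{k+1}$ are independent. Hence
\[
\PP\big(|\eta'_{k-K-1}|\wedge|\eta'_{k+1}|>A_i\lambda\big)\le C(n^{-1}\lambda^{-\alpha})^2=Cn^{6\gamma-2}.
\]
On the domain of $\eta_l''$ we have $|\varphi_l|\le CA_i$ and $\int\varphi_l^2\le CA_i^2/n$. Integrating over this domain,
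\[
\ln\E\exp\Big(\pm\frac{\eta_l''}{A_i\lambda}\Big)=\iint_{|x|\le\lambda}\Big(\cosh\frac{x\varphi_l(s)}{A_i\lambda}-1\Big)\frac{c_\alpha\,ds\,dx}{|x|^{1+\alpha}}\le Cn^{-1}\lambda^{-\alpha}\le C.
\]
So $\PP(|\eta_l''|>2A_i\lambda\ln n)\le Cn^{-2}$. A union bound over the $O(n)$ indices proves (e). From now on we assume (a)--(e).

\medskip\emph{Step 3: bounds on $S_k$.} Let $E_i=CA_i\lambda\ln n$ with $C$ large enough. By (a) and (\ref{gam}), $E_i$ exceeds the sum of the bounds in (d) and (e) and of $|x|$ times the bound in (\ref{freeze}).

Let $k\in\nu_{i,n}$. If no large jump lies within $\frac32n^{-1/2}$ of $k/n$, then $S_k\le E_i$ by (e). Otherwise, by (b), there is exactly one such jump $(s,x)$, and $s\in J_i$. No other large jump contributes to $\Delta_{k-K-1},\dots,\Delta_{k+3}$. Put
\[
u=ns-k,\qquad B=|x\,d(s)|\,n^{-d(s)},\qquad g=g_{d(s)}.
\]
By Lemma \ref{Lg}, $|g(l-ns)|=g(\rho)$ when $ns$ is at distance $\rho>0$ from $[l,l+K]$. The two intervals entering $S_k$ are $[k-K-1,k-1]$ and $[k+1,k+K+1]$.

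If $|u|\le K+3$, one of them is at distance $1+|u|$ from $ns$, and (d) applies to it. If $|u|>K+3$, both are at distance at least $2$, and we use (e). In both cases (\ref{freeze}) gives
\begin{equation}\label{Sup}
S_k\le B\,g\big(1+(|u|\wedge1)\big)+E_i.
\end{equation}
Conversely, let $(s,x)$ be any large jump in $J_i$, and let $k(s)$ be an integer nearest to $ns$. Then $k(s)\in\nu_{i,n}$ by (b), and both intervals are at a distance between $1/2$ and $3/2$ from $ns$. Hence
\begin{equation}\label{Slow}
S_{k(s)}\ge B\,g(3/2)-E_i.
\end{equation}

\medskip\emph{Step 4: the error at the nodes.} We show that
\begin{equation}\label{node}
|\widehat\delta_i-d(k_i/n)|\le Cn^{-1/2-\gamma}.
\end{equation}
Suppose first that $D_i\le n^{-7/8}$. Then $A_i\le Cn^{-7/8}$, and (a) and (\ref{Sup}) give $S_{k_i}\le CA_in^{\gamma b}=o(n^{-3/4})$. So $\widehat\delta_i=0$, and (\ref{node}) holds.

Suppose now that $D_i>n^{-7/8}$. Since $E_i=o(A_in^{-2\gamma b})$, property (c) and (\ref{Slow}) give
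\begin{equation}\label{Smax}
S_{k_i}\ge cA_in^{-2\gamma b}.
\end{equation}
If $S_{k_i}\le n^{-3/4}$, this yields $D_i\le Cn^{-13/20}n^{d(t_i)}$. As $d<1/2$, we first get $D_i\le Cn^{-3/20}$. Then $n^{d(t_i)}$ is bounded, so $D_i\le Cn^{-13/20}$. Again $\widehat\delta_i=0$, and (\ref{node}) holds.

There remains the case $S_{k_i}>n^{-3/4}$. By (\ref{Smax}) we have $S_{k_i}>E_i$, so a large jump $(s,x)$ is attached to $k_i$ as in Step 3. By (\ref{Sup}) and (\ref{Smax}), $B\ge cA_in^{-2\gamma b}$, and therefore $E_i=o(B)$. If we had $|u|\ge3/4$, then
\[
S_{k_i}\le Bg(7/4)+E_i<Bg(3/2)-E_i\le S_{k(s)},
\]
contrary to the choice of $k_i$. Thus $|u|<3/4$.

Now (\ref{freeze}), (a) and (d) give, with the same sign for $j=1,2,3$,
\[
\Delta_{k_i+j}=\pm B\big(g(j-u)+O(\epsilon_n)\big),\qquad\epsilon_n=n^{3\gamma b+\gamma-1}\ln n+n^{(6\gamma-1)b}.
\]
By (\ref{gam}), the first term of $\epsilon_n$ is at most $n^{-4/5}\ln n$. The second is at most $n^{-1/2-\gamma}$, because $1-\alpha/2>(6+\alpha)\gamma$. So the pair (\ref{ratio}) satisfies
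\[
R_i=\Phi(1-u,d(s))+O(n^{-1/2-\gamma}).
\]
The point $(1-u,d(s))$ lies in the compact set $[1/4,7/4]\times d(U)$. By Lemma \ref{Lg}, $R_i\in\mathcal O$ and $|\widehat\delta_i-d(s)|\le Cn^{-1/2-\gamma}$. Since $|s-k_i/n|\le1/n$, we obtain (\ref{node}).

\medskip\emph{Step 5: interpolation.} The $K$ nodes used on $J_i$ are at least $|J_i|$ apart and lie within $C|J_i|$ of $J_i$. Their Lagrange polynomials are therefore bounded on $J_i$. Interpolation reproduces the Taylor polynomial of $d$ of degree $K-1$, whose remainder is $O(1/n)$ on this range. The lemma follows from (\ref{node}).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T1}}]
Put $\varepsilon_n=n^{-1/2-\gamma}$ and work on the event of Lemma \ref{Ld}. On this event $|\widehat w_k-w_k|\le C\varepsilon_n$, and both weights vanish outside $\nu_n'$. Hence $n^{-1}\sum_k\widehat w_k\to\int_U|d|>0$. Since $\E|\xi_k^{(j)}|\le C$, we also have
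\[
\Big|\sum_{k\in\nu_n'}(\widehat w_k-w_k)\xi_k^{(j)}\Big|\le C\varepsilon_n\sum_{k\in\nu_n'}|\xi_k^{(j)}|=o_\PP(\sqrt n).
\]
Lemma \ref{Lclt} now shows that $0<\sigma<\infty$ and that
\begin{equation}\label{clt}
\sqrt n\,\big\langle c_1\xi_k^{(1)}+c_2\xi_k^{(2)}\big\rangle\Rightarrow\sigma_{\mathbf c}\,\mathcal N.
\end{equation}
By (\ref{xi}),
\[
L_j=(b+\langle d_k\rangle)\ln(j/n)+\langle\mu(b,d_k)\rangle+\langle\xi_k^{(j)}\rangle.
\]
Substituting this in (\ref{bhat}), we get
\begin{equation}\label{btilde}
\widetilde b_n-b=\frac{\langle\xi_k^{(2)}-\xi_k^{(1)}\rangle}{\ln2}+O(\varepsilon_n)=O_\PP(n^{-1/2}).
\end{equation}
For $k\in\nu_n'$ and $v$ near $b$, Lemma \ref{Llip} and the bound $|d_k|\ge1/(2\ln n)$ give
\[
|\mu(v,\widehat d_k)-\mu(b,d_k)|\le C|v-b|+C\varepsilon_n\ln n.
\]
It follows that
\[
\Big|\Psi(v)-b+\frac{\langle\xi_k^{(1)}\rangle}{\ln n}\Big|\le\frac{C|v-b|}{\ln n}+C\varepsilon_n.
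\]
Taking $v=\widetilde b_n$ gives $\Psi(\widetilde b_n)-b=O_\PP(1/(\sqrt n\ln n))$. Taking then $v=\Psi(\widetilde b_n)$ gives
\begin{equation}\label{bclt}
\sqrt n\,\ln n\,(\widehat b_n-b)=-\sqrt n\,\langle\xi_k^{(1)}\rangle+o_\PP(1)\Rightarrow\sigma\mathcal N.
\end{equation}
Since $\widehat H_n-H=(\widehat b_n-b)+(\widehat d-d)$, parts 1 and 2 follow from (\ref{bclt}) and Lemma \ref{Ld}. The continuity of $\tau^2_{(1,0)}$ gives $\widehat\sigma_n\to\sigma$ in probability, and part 3 follows.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}\label{P2}

By (\ref{est}), $\widehat\alpha_n-\alpha=-(\widehat b_n-b)/(b\,\widehat b_n)$. Part 1 therefore follows from (\ref{bclt}) and Lemma \ref{Ld}.

For part 2, multiplying the data by a constant does not change $k_i$ or $R_i$. Its only effect on $\widehat d$ is to multiply the threshold $n^{-3/4}$ by a constant, and Step 4 of the proof of Lemma \ref{Ld} is not affected by this. The constant also cancels in $L_2-L_1$. So Lemma \ref{Ld}, (\ref{clt}) and (\ref{btilde}) remain valid. They give
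\[
\sqrt n\,(\widetilde b_n-b)\Rightarrow\frac{\sigma_{(-1,1)}}{\ln2}\,\mathcal N,
\]
and we conclude as in part 1. \qed

\subsection{Proof of Theorem \ref{T3}}\label{P3}

The parameters $\theta$ and $\theta_n$ have the same function $d$. Let $\mathcal T$ be the set of grid points $t\in U$ with $t\ne0$ and $d(t)\ne0$, and let $N=\#\mathcal T\le Cn$. The observations at the other grid points vanish. The data are thus equivalent to the vector $(X(t)/d(t))_{t\in\mathcal T}$, whose kernel $F(s)\in\R^N$ has coordinates
\[
F_t(s)=\ell_{d(t)}(t-s)-\ell_{d(t)}(s).
\]

We use the classical representation of a symmetric stable vector as a Gaussian mixture, see \cite[Section 3.11]{SaT}. Fix $\eta>0$ such that $b-2\eta>1/2$ and $2\eta<H<1-2\eta$. Let $(s_i,v_i)$ be a Poisson process on $\R\times(0,\infty)$ with Lebesgue intensity. For $|\beta-b|\le2\eta$, put
\[
\Sigma_\beta=m(\beta)\sum_iv_i^{-2\beta}F(s_i)F(s_i)^{\top},\qquad m(\beta)=2\,\Gamma\Big(1-\frac1{2\beta}\Big)^{-2\beta}.
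\]
The exponential formula for Poisson processes gives
\[
\E\exp\Big(-\frac12z^{\top}\Sigma_\beta z\Big)=\exp\Big(-\int|z^{\top}F(s)|^{1/\beta}ds\Big),\qquad z\in\R^N.
\]
So the law of the data is the mixture of the Gaussian laws $N(0,\Sigma_b)$ under $\theta$, and of the laws $N(0,\Sigma_{b+h_n})$ under $\theta_n$.

The norms $\|F_t\|_{1/\beta}$ are bounded uniformly in $t$, and hence $\int|F|^{1/\beta}\le CN$. The same exponential formula then shows that
\begin{equation}\label{trace}
\operatorname{tr}\Sigma_\beta=O_\PP(n^{2\beta}).
\end{equation}

\begin{lem}\label{Lmin}
There is a constant $A_0$ such that, with probability tending to one, the smallest eigenvalue of $\Sigma_b$ is at least $n^{-A_0}$.
\end{lem}
\begin{proof}
Let $\epsilon=n^{-5-2b}$. Except with probability at most $2Ne^{-n/3}$, the first and the last third of each interval $(t,t+\epsilon)$, $t\in\mathcal T$, both contain a point $s_i$ with $v_i\le n/\epsilon$.

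Let $z\in\R^N$ satisfy $\max_t|z_t|=|z_{t_*}|=1$, and put $f(s)=z^{\top}F(s)$. We differentiate $f$ on $(t_*,t_*+\epsilon)$. Since $d<1/2$, the term $\ell_{d(t_*)}(t_*-s)$ contributes at least $\epsilon^{-1/2}=n^{5/2+b}$ in absolute value. Each of the other $2N-1$ terms has its singularity at distance at least $1/(2n)$, and so contributes at most $(2n)^{1+b}$. Hence $|f'|\ge1$ on this interval.

It follows that $|f(s_i)|\ge\epsilon/6$ at one of the two points found above. Therefore $z^{\top}\Sigma_bz\ge c\,\epsilon^2(\epsilon/n)^{2b}$, while $|z|^2\le N$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{T3}}]
Fix a large constant $A$. Write $\Sigma_{b+h_n}-\Sigma_b=V_1+V_2$, where $V_1$ collects the terms with $n^{-A}\le v_i\le n^A$. For these terms, the ratio of the two weights is $1+O(h_n\ln n)$. Thus, in the sense of quadratic forms,
\[
-Ch_n(\ln n)\,\Sigma_b\le V_1\le Ch_n(\ln n)\,\Sigma_b.
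\]
For $v\notin[n^{-A},n^A]$ and $|\beta-b|\le\eta$, we have
\[
v^{-2\beta}\le n^{-2A\eta}\big(v^{-2(b-2\eta)}+v^{-2(b+2\eta)}\big).
\]
By (\ref{trace}), the operator norm of $V_2$ is $O_\PP(n^{2b+4\eta-2A\eta})$. We choose $A$ so that this is $o_\PP(n^{-A_0-1})$. By Lemma \ref{Lmin}, with probability tending to one, all the eigenvalues $\lambda_j$ of $\Sigma_b^{-1/2}\Sigma_{b+h_n}\Sigma_b^{-1/2}$ then satisfy
\[
|\lambda_j-1|\le\rho_n:=Ch_n\ln n+1/n.
\]
On this event, the Kullback--Leibler divergence between the two Gaussian laws is
\[
\frac12\sum_{j=1}^N(\lambda_j-1-\ln\lambda_j)\le N\rho_n^2.
\]
We apply Pinsker's inequality and average over the Poisson process. This gives
\[
d_{TV}(\PP_\theta^n,\PP_{\theta_n}^n)\le\sqrt N\rho_n+o(1)\le Cu+o(1),
\]
with $C$ independent of $u$.

Finally, the events $\{|T_n-H(t_0)|<h_n/2\}$ and $\{|T_n-H(t_0)-h_n|<h_n/2\}$ are disjoint. The two error probabilities in the theorem therefore add up to at least $1-d_{TV}(\PP_\theta^n,\PP_{\theta_n}^n)$. The same argument applies to the stability index, because its two values differ by $\alpha^2h_n(1+o(1))$.
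\end{proof}

\end{document}
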